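# Model Predictive Control: A Curvature Obstruction to Convex Stage Costs for Nonholonomic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic stage costs can fail in model predictive control (MPC) of nonholonomic systems without terminal conditions. The mixed-exponents costs that replace them are, in the standard examples, still convex in the vehicle's position and angles. This paper asks whether convexity can always be retained. We consider bounded inputs, regular setpoints, and stage costs that are convex in the given coordinates at rest and charge more for moving than for resting. If one of a family of curvature matrices is definite, no such cost is stabilizing for any horizon, with or without dynamic extension. For generic kinematic systems of any dimension, we prove that this is the only obstruction to local asymptotic stability. A car with trailers, described by its rearmost axle position and its headings, admits such a stabilizing cost exactly when all steering and hitch angles vanish at the setpoint.

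**Keywords:** Model Predictive Control, Nonholonomic System, Convexity, Privileged Coordinates

## 1 Introduction

Wheeled vehicles cannot move sideways, yet they can reach any nearby pose by maneuvering. Their setpoints are hard to stabilize, since Brockett's condition excludes smooth static feedback [2]. MPC without terminal conditions is an attractive alternative, but its success depends on the stage cost. Quadratic costs fail at every horizon for the differential-drive robot [3] and for several other vehicles [4]. Costs with mixed exponents were first designed for that robot [5], then explained by homogeneity [6], and then extended to general kinematics [4].

Krendelsberger et al. [1] reduce this design to the nonholonomic weights and a set of privileged coordinates, and they include force-level inputs. The coordinates can be computed by Bellaïche's algorithm [7, 8], which consists of a linear step and a polynomial correction. They remark that the correction vanishes for many mobile robots. This is the case for their articulated vehicle and for the vehicles in [4] at the origin, although [4] notes that other setpoints may differ. In all these examples, the remedy for a quadratic cost is therefore another convex cost.

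The present paper asks whether some convex cost always works. A nonzero correction does not settle the question, because a stabilizing cost need not be homogeneous or built from privileged coordinates. For costs that charge more for moving than for resting, we obtain three results at regular setpoints.

- If a matrix formed from the quadratic terms of the correction is definite, every convex cost fails, for every horizon and however weak the input penalty. This holds with and without dynamic extension.
- If the degree of nonholonomy is three and all these matrices are indefinite, a convex cost stabilizes the kinematic system, although no affine privileged coordinates exist. Together with the first result and [1], this decides the question for generic kinematic systems in all dimensions.
- For a car with trailers in its standard coordinates, a convex cost works exactly at straight setpoints. In particular, none stabilizes a car at a pose with turned wheels.

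The closest negative results [3, 4, 6] concern quadratic costs. Westenbroek et al. [9] show that a cost which is convex in the original coordinates of a feedback-linearizable system can trap a local solver, whereas the failure studied here concerns global minimizers. Obstructions to convex Lyapunov functions are studied in [10]. Our fixed-point step is a nonsmooth version of the classical degree argument recalled there, and our trajectory estimates resemble quadratic obstructions to controllability [11]. The positive result uses a stability argument from [6]. It also uses second-order descent, which appears in Lyapunov functions with Lie brackets [12] and in stochastic stabilization [13]. The new step is to achieve this descent with a convex function.

Section 2 formulates the problem, Section 3 states the general results, and Section 4 applies them to vehicles. Sections 5 and 6 prove the underlying propositions, and Section 7 concludes.

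*Notation:* Norms are Euclidean and $e_i$ denotes a unit vector. We write $\mathcal L_g$ for the Lie derivative along $g$ and $\partial f$ for the convex subdifferential. A symmetric matrix is indefinite if it has eigenvalues of both signs.

## 2 Problem Formulation

### 2.1 Kinematic Systems and Dynamic Extension

We study the kinematic system
$$\dot q=G(q)v=\sum_{i=1}^m g_i(q)v_i,\qquad q\in\mathbb R^n,\quad 2\le m<n,\tag{1}$$
with input $v\in\mathbb V$. In its dynamic extension
$$\dot q=G(q)v,\qquad M(q)\dot v=B(q)u,\tag{2}$$
the state is $(q,v)$ and the input is $u\in\mathbb U$. The sets $\mathbb V,\mathbb U\subset\mathbb R^m$ are compact convex neighborhoods of zero. The setpoint is $p$ for (1) and $(p,0)$ for (2).

Let $\Delta^i(q)$ be spanned by the Lie brackets of $g_1,\dots,g_m$ of length at most $i$. Throughout, we use the assumptions of [1] with independent input directions.

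**Assumption 1.** Near $p$, the map $G$ is analytic of rank $m$ and each $\Delta^i$ has constant dimension. There is a smallest $r$, the degree of nonholonomy, with $\Delta^r(p)=\mathbb R^n$. For (2), $M^{-1}B$ is analytic and invertible near $p$.

### 2.2 Model Predictive Control

Write $\eta=v$ for (1) and $\eta=(v,u)$ for (2). Given a sampling time $\delta>0$ and a horizon $T>\delta$, MPC minimizes
$$J_T=\int_0^T\ell(q(t),\eta(t))\,dt$$
over measurable admissible inputs, starting from the current state. It applies a minimizer for time $\delta$ and repeats. The optimal value is denoted by $V_T$. We call $\ell$ *stabilizing* if, for some $0<\delta<T$, the setpoint is locally asymptotically stable for this closed loop.

**Definition 1.** A continuous stage cost $\ell$ is *position-convex* if $f:=\ell(\cdot,0)$ is convex near $p$, satisfies $f(p)=0<f(q)$ for $q\ne p$, and
$$\ell(q,\eta)>f(q)\qquad\text{for }\eta\ne0.$$

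This includes every sum of a convex positive definite function of $q-p$ and a continuous positive definite function of $\eta$. No smoothness or growth rate is prescribed.

We recall the result of [1, Theorems 1 and 2]. Let $w_i=\min\{s:\dim\Delta^s(p)\ge i\}$ be the nonholonomic weights. Let $z$ be privileged coordinates, meaning that the first nonzero iterated Lie derivative of $z_i$ along the $g_j$ at $p$ has order $w_i$. Then
$$\ell(q,\eta)=\sum_{i}|z_i(q)|^{d/w_i}+\sum_j|\eta_j|^d\tag{3}$$
is stabilizing for (1) and for (2), respectively. We need only $d=2r$. With this choice, (3) is position-convex whenever $z$ is affine in $q$.

**Definition 2.** A position $q_0\ne p$ is a *trap* for the horizon $T$ if the zero input is the unique minimizer of $J_T$ from $q_0$, or from $(q_0,0)$ in the case of (2).

A closed loop that starts at rest in a trap never moves.

## 3 Stabilization with Convex Stage Costs

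### 3.1 Curvature Matrices

For $\lambda\in\Delta^2(p)^\perp$, define the *curvature matrix* $H_\lambda\in\mathbb R^{m\times m}$ by
$$(H_\lambda)_{ij}=\lambda^\top\frac{\partial g_i}{\partial q}(p)\,g_j(p).\tag{4}$$
It is symmetric because $\lambda$ annihilates the brackets $[g_i,g_j](p)$. A smooth motion through $p$ with velocity $G(p)v$ satisfies $\lambda^\top\ddot q=v^\top H_\lambda v$ there. Thus $H_\lambda\succ0$ means that all admissible paths through $p$ bend to the same side of a hyperplane.

These matrices are components of the second fundamental form of a plane field [14]. They also occur in Bellaïche's algorithm: the quadratic correction of $\lambda^\top(q-p)$ in the variables $x$ of weight one is $\frac12x^\top H_\lambda x$. In particular, they all vanish if there are affine privileged coordinates.

### 3.2 Failure of Convex Costs

**Theorem 1.** *Let Assumption 1 hold and suppose that $H_\lambda\succ0$ for some $\lambda\in\Delta^2(p)^\perp$. For either system (1) or (2), every position-convex stage cost, and every $T>0$, there are traps arbitrarily close to $p$. Hence no position-convex stage cost is stabilizing.*

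The proof uses the following property, which will also cover trailer systems.

**Definition 3.** System (1) is *one-sided* at $p$ if there are a closed ball $\mathcal B$ centered at $p$ and a continuous map $\lambda:\mathcal B\to\mathbb R^n\setminus\{0\}$ with the following property. For each $L>0$, there are $c,C>0$ such that every solution in $\mathcal B$ with $q(0)=q_0$ and $\int\|v\|\,dt\le L$ satisfies
$$\lambda(q_0)^\top(q(t)-q_0)\ \ge\ c\|\phi(t)\|^2-C\int_0^t\|\phi\|^2\|v\|\,ds\tag{5}$$
for some continuous function $\phi$ with $\|\phi(t)\|\le C\|q(t)-q_0\|$.

The integral in (5) bounds the lasting progress of a maneuver in the direction $-\lambda$. The first term is the temporary displacement in the opposite direction. For slow motions, the latter dominates on average.

**Proposition 1.** *If (1) is one-sided at $p$, then the conclusion of Theorem 1 holds.*

**Proposition 2.** *If some $H_\lambda$ is positive definite, then (1) is one-sided at $p$.*

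Both propositions are proved in Section 5. Together they prove Theorem 1.

### 3.3 Existence of Convex Costs

**Theorem 2.** *Let Assumption 1 hold with $r=3$, and let $H_\lambda$ be indefinite for every nonzero $\lambda\in\Delta^2(p)^\perp$. Then there is a convex $f\in C^2(\mathbb R^n)$ with $f(p)=0<f(q)$ for $q\neq p$ such that MPC with*
$$\ell(q,v)=f(q)+R\|v\|^b$$
*renders $p$ locally asymptotically stable for (1), for all $R>0$, $b>2$, and $0<\delta<T$.*

**Proposition 3.** *Under the assumptions of Theorem 2, there is a convex $f\in C^2(\mathbb R^n)$ with $f(p)=0<f(q)$ for $q\neq p$ such that every $q\neq p$ near $p$ satisfies*
$$\nabla f(q)\perp\Delta^2(q)\ \Longrightarrow\ \sum_{i,j}v_iv_j\,\mathcal L_{g_i}\mathcal L_{g_j}f(q)<0\ \text{ for some }v.\tag{6}$$

The proof is given in Section 6.

*Proof of Theorem 2.* Take $f$ from Proposition 3. We first show that
$$V_\delta(q)<\delta f(q)\qquad\text{for all }q\ne p\text{ near }p.\tag{7}$$
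Fix such a $q$. There are a bounded input $\tilde v$ on $[0,1]$, an exponent $k\in\{1,2\}$, and $c,C>0$ such that the response $q_\epsilon$ to $\epsilon\tilde v$ satisfies, for small $\epsilon>0$,
$$f(q_\epsilon(1))\le f(q)-c\epsilon^k,\qquad \max_{s\in[0,1]}f(q_\epsilon(s))\le f(q)+C\epsilon^k.$$
Indeed, if some $\mathcal L_{g_i}f(q)\ne0$, a constant input works with $k=1$. Otherwise the second bound holds with $k=2$ for every bounded $\tilde v$. If then some $\mathcal L_{[g_i,g_j]}f(q)\neq0$, the usual commutator maneuver, suitably oriented, gives the first bound. In the remaining case, use the constant input provided by (6).

Traverse this path in time $\tau<\delta$ and then rest. For fixed $\tau$ and small $\epsilon$, the input is admissible and the cost is at most
$$\delta f(q)+\epsilon^k\big(C\tau-c(\delta-\tau)\big)+O(\epsilon^b).$$
Since $b>2$, choosing first $\tau$ and then $\epsilon$ small proves (7).

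The rest follows the argument of [6, Remark 2(ii)]. An input that costs no more than resting satisfies $R\int\|v\|^b\,dt\le Tf(q)$. For $q$ near $p$, its trajectory therefore stays within distance $O(f(q)^{1/b})$ of $q$. Minimizers exist by the direct method. Moreover, $V_\delta$ and $V_T$ are positive away from $p$. They are continuous near $p$, since the costs of inputs with small $L^b$ norm are uniformly Lipschitz in the initial state.

Let $q^\star$ be an optimal trajectory from $q$, with endpoint $q_T$. Then $f(q_T)=\min_t f(q^\star(t))$, since otherwise stopping at the minimum would be cheaper. The cost on $[0,\delta]$ is thus at least $\max\{V_\delta(q),\delta f(q_T)\}$. Dropping this interval and appending an optimal trajectory of duration $\delta$ gives
$$V_T(q)-V_T(q^\star(\delta))\ \ge\ \max\{V_\delta(q),\delta f(q_T)\}-V_\delta(q_T).$$
The right side is continuous in $(q,q_T)$. It is positive for $q\ne p$, by (7) if $q_T\ne p$ and by $V_\delta(p)=0$ otherwise. Hence $V_T$ is a local Lyapunov function at the sampling instants, with a uniform decrease on compact sets that exclude $p$. The bound $O(f(q)^{1/b})$ controls the motion between these instants. ∎

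### 3.4 Generic Kinematic Systems

The 2-jet of $G$ at $p$ consists of its value and its derivatives up to order two.

**Corollary 1.** *For all $2\le m<n$, there is an open dense set of 2-jets with the following property. If (1) satisfies Assumption 1 and its 2-jet at $p$ lies in this set, then a stabilizing position-convex stage cost exists if and only if no $H_\lambda$ is positive definite. For these systems, such a cost always exists if $n\le m(m+1)/2$, and never exists if $n\ge m(m+1)$.*

*Proof.* When $G(p)$ has rank $m$, the $m^2$ vectors $g_{ij}=\frac{\partial g_i}{\partial q}(p)g_j(p)$ can be prescribed freely through the first derivatives of $G$. We distinguish three cases.

If $n\le m(m+1)/2$, then generically $r=2$, so $\Delta^2(p)^\perp=\{0\}$. Bellaïche's algorithm makes no correction for weights at most two. Hence (3) is position-convex and stabilizing.

If $n\ge m(m+1)$, the vectors $g_i(p)$ and $g_{ij}$ are generically independent. Choose $\lambda$ with $\lambda^\top g_i(p)=0$ and $(\lambda^\top g_{ij})_{ij}=I$. Then $\lambda\perp\Delta^2(p)$ and $H_\lambda=I$, so Theorem 1 applies.

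In the remaining range,
$$0<n-\tfrac12m(m+1)\le\tfrac12m(m+1)-1\le\tfrac13(m^3-m).$$
The last number is the dimension of the third layer of the free Lie algebra on $m$ generators. A quotient of the free nilpotent group of step three therefore has $\dim\Delta^2(p)=m(m+1)/2$ and $r=3$. These are maximal-rank conditions that are polynomial in the 2-jet, so they hold on an open dense set.

Within this set, the hypotheses of Theorems 1 and 2 are both open. If neither holds, then $H_\lambda\succeq0$ for some $\lambda\ne0$. Adding $\epsilon\lambda$ to each $g_{ii}$, with $\epsilon>0$, preserves $\Delta^2(p)$ and makes $H_\lambda$ positive definite. The two theorems thus cover an open dense set. ∎

**Remark 1.** The answer necessarily depends on the coordinates, since (3) is convex in $z$. Conversely, let $r\ge3$, $p=0$, and $0\ne\lambda\perp\Delta^2(0)$. The local change of coordinates $q\mapsto q+\frac c2\|q\|^2\lambda$ adds $c\|\lambda\|^2G(0)^\top G(0)$ to $H_\lambda$, which makes it definite for large $c$. Hence a stabilizing position-convex cost exists in every analytic coordinate system exactly when $r=2$.

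## 4 Convex Stage Costs: Examples

### 4.1 Car with Trailers

Let $q=(q_1,q_2,\theta_0,\dots,\theta_N)$ with $N\ge1$. Here $(q_1,q_2)$ is the midpoint of the rearmost axle, and $\theta_0,\dots,\theta_N$ are the axle headings from rear to front. With lengths $l_i>0$ and relative angles $\gamma_i=\theta_i-\theta_{i-1}$, the standard model is
$$\dot q_1=v_1\cos\theta_0,\quad \dot q_2=v_1\sin\theta_0,\quad \dot\theta_{i-1}=\kappa_iv_1\ \ (1\le i\le N),\quad \dot\theta_N=v_2,\tag{8}$$
$$\kappa_i=\frac{\tan\gamma_i}{l_i\prod_{j<i}\cos\gamma_j}.$$
For $N=1$, this is the kinematic car with steering angle $\gamma_1$. Configurations with all $|\gamma_i|<\pi/2$ are regular, with weights $(1,1,2,\dots,N+2)$ [15]. No curvature matrix is definite, because $g_2$ is constant. Nevertheless, Proposition 1 leads to a complete answer.

**Theorem 3.** *Consider (8), with or without a dynamic extension satisfying Assumption 1, at a setpoint with all $|\gamma_i|<\pi/2$. A stabilizing position-convex stage cost exists if and only if $\gamma_1=\dots=\gamma_N=0$ at the setpoint.*

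*Proof. Straight setpoints.* Rigid motions act affinely on $q$, so we may assume $p=0$. Assign the weights above to
$$z=(q_1,\gamma_N,\dots,\gamma_1,\theta_0,q_2).$$
By (8), each $\mathcal L_{g_j}$ lowers weighted degrees by at most one. For $i\ge3$, $\mathcal L_{g_1}z_i$ is a nonzero multiple of $z_{i-1}$ plus terms of higher weighted degree. Also, $\mathcal L_{g_1}z_1(0)=\mathcal L_{g_2}z_2(0)=1$. Thus the linear coordinates $z$ are privileged, and (3) is the required cost.

*Other setpoints.* Let $\bar q$ consist of the first $N+1$ components of $q$. Then
$$\dot{\bar q}=Xv_1,\qquad X=(\cos\theta_0,\sin\theta_0,\kappa_1,\dots,\kappa_{N-1}).$$
Since $X$ does not depend on $\theta_N$, we also have $\dot X=X'v_1$ with $X'=\mathcal L_{g_1}X$.

We claim that $X(p)$ and $X'(p)$ are independent. Let $i$ be the first index with $\gamma_i\neq0$. The first two entries of $X'$ are $\kappa_1(-\sin\theta_0,\cos\theta_0)$, which proves the claim for $i=1$. For $i\ge2$, these entries vanish at $p$, whereas the entry $\mathcal L_{g_1}\kappa_{i-1}(p)=\kappa_i(p)/l_{i-1}$ does not. The claim follows again.

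Let $\bar\lambda(q)$ be the component of $X'(q)$ orthogonal to $X(q)$, and set $\lambda=(\bar\lambda,0,0)$. Along a solution from $q_0$, put
$$\phi=\bar\lambda(q_0)^\top X(q),\qquad E=\bar\lambda(q_0)^\top X'(q).$$
In a small ball around $p$, the function $E$ lies between two positive constants. Furthermore, $|\dot E|\le C\|v\|$ and $|\phi|\le C\|q-q_0\|$. From $\dot\phi=Ev_1$, we obtain
$$\frac d{dt}\Big[\lambda(q_0)^\top(q-q_0)-\frac{\phi^2}{2E}\Big]=\frac{\phi^2\dot E}{2E^2}.$$
Integration gives (5), and Proposition 1 applies. ∎

An invertible analytic change of inputs preserves both one-sidedness and privileged coordinates. The theorem therefore also holds when the inputs are the front-wheel speed and the steering rate.

### 4.2 Articulated Vehicle

The articulated vehicle of [1] has
$$g_1=(\cos q_3,\sin q_3,\kappa,0)^\top,\qquad g_2=(0,0,a,1)^\top,$$
where $\kappa=(\sin q_4)/l$, $a=l_2/l$, and $l=l_1\cos q_4+l_2$. The joint lies a distance $l_1$ behind the front axle and $l_2>0$ ahead of the rear axle. We allow $l_1<0$, which describes a joint ahead of the axle of the front body, as on a semitrailer tractor.

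Consider a bent setpoint with $0<|q_4|<\pi/2$ and $l_1+l_2\cos q_4>0$, and take $q_3=0$ by symmetry. Primes denote derivatives in $q_4$. At the setpoint, $[g_1,g_2]=(0,-a,-\kappa',0)^\top$, so $\Delta^2(p)^\perp$ is spanned by $\lambda=(a\kappa,\kappa',-a,a^2)^\top$. Since
$$\lambda^\top[g_1,[g_1,g_2]]=(a\kappa)^2+(\kappa')^2>0,$$
the setpoint is regular with $r=3$. Formula (4) yields
$$H_\lambda=\operatorname{diag}(\kappa\kappa',-aa')=\frac{\sin q_4}{l^3}\operatorname{diag}\big(l_1+l_2\cos q_4,\,-l_1l_2^2\big).$$

The side on which the joint is mounted thus decides the question. For $l_1<0$, one of $H_{\pm\lambda}$ is positive definite, and every position-convex cost fails. For $l_1>0$, including the geometry in [1], Theorem 2 provides a convex stabilizing cost for the kinematics, although privileged coordinates cannot be affine.

## 5 Definite Curvature: Existence of Traps

*Proof of Proposition 1.* Fix $\ell$ and $T$. Shrink $\mathcal B$ so that $f$ is convex and Assumption 1 holds on a neighborhood of it.

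*Step 1: Constants.* Until a trajectory first leaves $\mathcal B$, it satisfies $\|v\|\le\bar v$ for a constant $\bar v$. For (1), this follows from compactness of $\mathbb V$. For (2), it follows because we start at rest and $\dot v$ is bounded. Take $c,C$ from Definition 3 with $L=\bar vT$.

The subgradients of $f$ are bounded on $\mathcal B$. Hence there is $\bar\sigma$ such that $\sigma\lambda(q)\in\partial f(q)$ with $q\in\mathcal B$ implies $\sigma\le\bar\sigma$. By compactness, there is $\ell_0>0$ with
$$\ell(q,\eta)\ge f(q)+\ell_0\quad\text{if }q\in\mathcal B,\ \ \frac c{CT}\le\|v\|\le\bar v,\tag{9}$$
uniformly in $u\in\mathbb U$ for (2). Choose a concentric ball $\mathcal B'\subset\mathcal B$ whose radius $\varrho$ satisfies
$$4\bar\sigma C^3\varrho^2T\bar v<\ell_0.\tag{10}$$

*Step 2: The candidate trap.* For small $\mu>0$, the compact convex set $\mathcal C_\mu=\{q\in\mathcal B:f(q)\le\mu\}$ lies within distance $\varrho/2$ of $p$. The map that sends $q\in\mathcal C_\mu$ to the projection of $q+\lambda(q)$ onto $\mathcal C_\mu$ is continuous. By Brouwer's theorem, it has a fixed point $q_0$.

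The nonzero vector $\lambda(q_0)$ is then an outer normal of $\mathcal C_\mu$ at $q_0$, so $f(q_0)=\mu$. As $q_0$ does not minimize $f$, the normal cone is generated by the subdifferential [16, Corollary 23.7.1]. Thus
$$\sigma\lambda(q_0)\in\partial f(q_0)\quad\text{for some }\sigma\in(0,\bar\sigma].$$

*Step 3: Comparison with resting.* Resting at $q_0$ costs $T\mu$. For a trajectory that stays in $\mathcal B'$, the subgradient inequality and (5) give
$$J_T-T\mu\ \ge\ \int_0^T\Big[\ell(q,\eta)-f(q)+\sigma\|\phi\|^2\big(c-CT\|v\|\big)\Big]dt.$$
Where $\|v\|\le c/(CT)$, the integrand is nonnegative, and it is positive if $\eta\ne0$. Elsewhere it is positive by (9), (10), and $\|\phi\|\le2C\varrho$. Every such trajectory with nonzero input is therefore more expensive than resting.

A trajectory that leaves $\mathcal B'$ crosses the shell $\varrho/2\le\|q-p\|\le\varrho$ at bounded speed. Since $f$ has a positive minimum on this shell, the crossing costs at least a positive constant independent of $\mu$. This exceeds $T\mu$ for small $\mu$.

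Hence $q_0$ is a trap for all small $\mu$, and $q_0\to p$ as $\mu\to0$. ∎

*Proof of Proposition 2.* Let $\lambda(q)$ be the orthogonal projection of the given $\lambda$ onto $\Delta^2(q)^\perp$. It is continuous and nonzero near $p$. Along a solution from $q_0$, set
$$\lambda_0=\lambda(q_0),\qquad\phi=G(q)^\top\lambda_0,\qquad E_{ij}(q)=\lambda_0^\top\frac{\partial g_i}{\partial q}(q)g_j(q).$$
Then $\phi(0)=0$ and $\dot\phi=E(q)v$, and $E_0=E(q_0)$ is symmetric.

On a sufficiently small ball, all $E(q)$ are uniformly close to $H_\lambda$. They are thus uniformly invertible, and $E_0$ is uniformly positive definite. The constants below depend only on this ball and the system. We have $\|\phi\|\le C_0\|q-q_0\|$ and
$$\frac d{dt}\Big[\lambda_0^\top(q-q_0)-\tfrac12\phi^\top E_0^{-1}\phi\Big]=\phi^\top E_0^{-1}(E_0-E(q))v\ \ge\ -C_1\|\phi\|\|q-q_0\|\|v\|.\tag{11}$$
Integrating $\dot q=G(q)E(q)^{-1}\dot\phi$ by parts yields
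$$\|q(t)-q_0\|\le C_2\big(\|\phi(t)\|+I(t)\big),\qquad I(t)=\int_0^t\|\phi\|\|v\|\,ds.$$
The integral of the right side of (11) is consequently at least
$$-C_1C_2\Big(\int_0^t\|\phi\|^2\|v\|\,ds+I(t)^2\Big).$$
The Cauchy–Schwarz inequality gives $I(t)^2\le L\int_0^t\|\phi\|^2\|v\|\,ds$, and (5) follows. ∎

## 6 Indefinite Curvature: Construction of a Convex Cost

By the fixed-point argument above, every small level set of a smooth convex cost is tangent to $\Delta^2$ somewhere. Condition (6) requires an admissible path to bend into the sublevel set at each such point. We construct a family of convex caps with this property, insert them into an ellipsoid, and dilate the result.

### 6.1 First-Order Model

By an affine change of coordinates, we may assume $p=0$ and $q=(x,y,\zeta)$, where $x\in\mathbb R^m$, $g_i(0)=e_i$, and $\Delta^2(0)=\{\zeta=0\}$. Write $\xi=(x,y)$. We identify $\Delta^2(0)^\perp$ with the $\zeta$-space and denote its unit sphere by $\mathbb S$.

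Near zero, $\Delta^2$ has a frame $Y_a=(e_a,\Gamma(q)e_a)$ with $\Gamma(0)=0$, where $a$ runs over the components of $\xi$. In this frame,
$$g_i=\sum_ac_{ai}Y_a,\qquad c_{ai}(0)=\delta_{ai}.\tag{12}$$
Let $\hat\Gamma(\xi)$ be the linear part of $\Gamma(\xi,0)$. Define
$$\hat Y_a=(e_a,\hat\Gamma(\xi)e_a),\qquad S_\lambda\xi=\hat\Gamma(\xi)^\top\lambda.$$
Then $(S_\lambda)_{ab}=\lambda^\top\frac{\partial Y_a}{\partial q}(0)Y_b(0)$, and by (12) the upper left $m\times m$ block of $S_\lambda$ is $H_\lambda$. The skew part of $S_\lambda$ therefore has the form
$$A_\lambda=\begin{pmatrix}0&K_\lambda^\top\\-K_\lambda&W_\lambda\end{pmatrix}.$$
Up to a factor, the entries of $K_\lambda$ are $\lambda^\top[g_i,Y_a](0)$. Since $r=3$, we have $K_\lambda\ne0$ for all $\lambda\in\mathbb S$.

For a function $F$, let $\hat YF$ be the vector of its derivatives along the $\hat Y_a$, that is,
$$\hat YF=\nabla_\xi F+S_{\nabla_\zeta F}\,\xi.\tag{13}$$

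### 6.2 A Family of Convex Caps

**Lemma 1.** *There are a constant $c_0>\max_{\mathbb S}\|S_\lambda\|$ and functions $h_\lambda(\xi)$, jointly smooth in $\lambda\in\mathbb S$ and $\xi$, such that:*

1. *$\nabla^2h_\lambda\succ0$ everywhere.*
2. *$h_\lambda(\xi)=h^\infty(\xi):=c_0(\|\xi\|^2-6)$ for $\|\xi\|\ge3$.*
3. *If $\nabla h_\lambda(\xi)+S_\lambda\xi=0$, then $\nabla_x^2h_\lambda(\xi)+H_\lambda$ has a negative eigenvalue.*

*Proof.* All estimates are uniform in $\lambda\in\mathbb S$, and we often omit this index.

*Step 1: A function that is flat in negative directions.* By compactness, there is $\tau>0$ such that every $H_\lambda$ has an eigenvalue below $-\tau$. Choose a smooth $\chi_1\ge0$ that vanishes on $(-\infty,-\tau]$ and satisfies $\chi_1(t)>t$ everywhere. Choose a smooth $\chi_2:\mathbb R\to[0,1]$ that is positive exactly on $(-\infty,-\tau)$. The matrix functions $P=\chi_1(H_\lambda)$ and $\Pi=\chi_2(H_\lambda)$ are smooth in $\lambda$ and satisfy
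$$P\succeq0,\qquad P\succ H_\lambda,\qquad P\Pi=0,\qquad 0<\|\Pi\|\le1.$$
Let $\chi_3$ be smooth and convex, zero on $(-\infty,1]$, with $\chi_3'>0$ on $(1,\infty)$. For $s\in\mathbb R^m$, set
$$U^0(s)=\tfrac12s^\top Ps+\chi_3(\|s\|^2).$$
Then $\nabla^2U^0\succ H_\lambda$ and $s^\top\nabla U^0\ge0$, with strict inequality for $\|s\|>1$.

*Step 2: Bending the flat part.* The negative eigenvalue in property 3 will come from $K$, which may annihilate the flat directions. We therefore bend them by
$$\Theta(s)=s+\vartheta\,(\|s\|^2,\|s\|^4,\dots,\|s\|^{2m})^\top.$$
For small $\vartheta>0$, this map has an inverse on $\{\|x\|\le3\}$ with values in $\{\|s\|\le4\}$, and the inverse is $C^2$-close to the identity. Fix $\vartheta$ so small that
$$\nabla^2(U^0\circ\Theta^{-1})\succ H_\lambda\ \ \text{for }\|x\|\le3,\qquad x^\top\nabla(U^0\circ\Theta^{-1})>0\ \ \text{for }\tfrac32\le\|x\|\le3.\tag{14}$$

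The polynomial map $K\Theta$ is nonconstant on every line $s+te$, $e\ne0$. Indeed, if $j$ is the largest index with $Ke_j\ne0$, then the coefficient of $t^{2j}$ is $\vartheta\|e\|^{2j}Ke_j$.

Let $D_i$ denote differentiation in $s$ along $\Pi e_i$, and put
$$\omega(s)=\sum_i\|KD_i\Theta(s)\|^2.$$
Some $\Pi e_i$ is nonzero, and $\omega$ does not vanish identically on any line in that direction. Lemma 2 in the Appendix thus gives a smooth $\psi=\psi_\lambda(s)$ such that, for $\|s\|\le4$,
$$\|\nabla\psi(s)-s\|\le\tfrac12,\qquad \omega(s)=0\ \Longrightarrow\ \sum_iD_i^2\psi(s)<0.\tag{15}$$

*Step 3: The cap on $\|\xi\|\le3$.* For a large parameter $\nu$, define $U=(U^0+\nu^{-3/2}\psi)\circ\Theta^{-1}$ and
$$\Phi(\xi)=U(x)-\frac{\|Kx\|^2}{2\nu}+\frac\nu2\|y\|^2,\qquad h^0=\Phi-\tfrac12\xi^\top S_\lambda\xi.$$
By (14), the $xx$-block of $\nabla^2h^0$ is uniformly positive definite for large $\nu$. The mixed block is independent of $\nu$, and the $yy$-block is $\nu I+O(1)$. Hence $\nabla^2h^0\succ0$ for large $\nu$.

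We also have $\nabla h^0+S_\lambda\xi=\nabla\Phi+A_\lambda\xi$. If $2\le\|\xi\|\le3$, then $\|x\|\ge3/2$ or $\|y\|\ge1$. By (14) and skew symmetry, for large $\nu$,
$$\xi^\top(\nabla h^0+S_\lambda\xi)=\xi^\top\nabla\Phi>0\qquad\text{for }2\le\|\xi\|\le3.\tag{16}$$

Suppose that property 3 fails for $h^0$ at some $(\lambda,\xi)$ with $\|\xi\|\le3$. This means
$$\nabla U-\nu^{-1}K^\top Kx+K^\top y=0,\qquad(\nu I+W)y=Kx,\qquad\nabla^2U\succeq\nu^{-1}K^\top K.$$
The second equation gives $y=\nu^{-1}Kx+O(\nu^{-2})$, so the first gives $\nabla U(x)=O(\nu^{-2})$. At $s=\Theta^{-1}(x)$, the chain rule yields
$$\nabla(U^0+\nu^{-3/2}\psi)=O(\nu^{-2}),\qquad\sum_iD_i^2(U^0+\nu^{-3/2}\psi)\ge\nu^{-1}\omega-O(\nu^{-2}).$$

Multiplying the first relation by $s^\top$ shows that $s^\top\nabla\psi\le O(\nu^{-1/2})$. By (15), $s^\top\nabla\psi\ge1/2$ whenever $\|s\|\ge1$. Thus $\|s\|<1$ for large $\nu$. There $D_i^2U^0=0$ because $P\Pi=0$, and the second relation becomes
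$$\sum_iD_i^2\psi\ \ge\ \nu^{1/2}\omega-O(\nu^{-1/2}).$$
If this occurred for arbitrarily large $\nu$, a limit point of the pairs $(\lambda,s)$ would satisfy $\omega=0$ and $\sum_iD_i^2\psi\ge0$. This contradicts (15). We can therefore fix $\nu$ so that $h^0$ satisfies (16) and properties 1 and 3 on $\|\xi\|\le3$.

*Step 4: Extension.* Let $\chi_4$ be smooth and convex with $\chi_4(t)=|t|$ for $|t|\ge1$. Form the standard regularized maximum
$$h=\tfrac12\big(h^0+h^\infty+\chi_4(h^0-h^\infty)\big).$$
For large $c_0$, it equals $h^0$ on $\|\xi\|\le2$ and $h^\infty$ near $\|\xi\|=3$. Extend it by $h^\infty$.

The Hessian of $h$ dominates a convex combination of the two Hessians, so it is positive definite. Its gradient is a convex combination of the two gradients. By (16) and $c_0>\|S_\lambda\|$, we get $\xi^\top(\nabla h+S_\lambda\xi)>0$ for $\|\xi\|\ge2$. No new zeros arise, so property 3 persists. ∎

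### 6.3 From the Caps to the Cost

*Proof of Proposition 3.*

*Step 1: One level set.* Let $\chi_5:\mathbb R\to[0,1]$ be smooth, compactly supported in $(0,2)$, and equal to one near $1$. For small $\varepsilon>0$, define
$$F(\xi,\zeta)=\tfrac12\|\zeta\|^2+c_0\|\xi\|^2+\varepsilon^2\chi_5(\|\zeta\|)\,(h_{\zeta/\|\zeta\|}-h^\infty)(\xi/\varepsilon),$$
with the last term understood as zero near $\zeta=0$.

The $\xi\xi$-block of $\nabla^2F$ is a convex combination of $2c_0I$ and $\nabla^2h_\lambda$, so it is uniformly positive definite. The mixed block is $O(\varepsilon)$, and the $\zeta\zeta$-block is $I+O(\varepsilon^2)$. Hence $\nabla^2F\succ0$ for small $\varepsilon$.

Consider the compact level set $\Sigma=\{F=1/2\}$. Where $\|\xi\|>3\varepsilon$ on $\Sigma$, we have $\|\zeta\|\le1$, and (13) gives $\hat YF=(2c_0I+S_\zeta)\xi\ne0$. Where $\|\xi\|\le3\varepsilon$, we have $\|\zeta\|=1+O(\varepsilon^2)$. With $\lambda=\zeta/\|\zeta\|$ and $\xi'=\xi/\varepsilon$, formula (13) and its derivative then give
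$$\varepsilon^{-1}\hat YF=\nabla h_\lambda(\xi')+S_\lambda\xi'+O(\varepsilon),$$
$$\big(\mathcal L_{\hat Y_i}\mathcal L_{\hat Y_j}F\big)_{i,j\le m}=\nabla_x^2h_\lambda(\xi')+H_\lambda+O(\varepsilon).$$
By Lemma 1 and compactness of $\mathbb S\times\{\|\xi'\|\le3\}$, for small $\varepsilon$ every point of $\Sigma$ satisfies
$$\hat YF=0\ \Longrightarrow\ \sum_{i,j\le m}v_iv_j\,\mathcal L_{\hat Y_i}\mathcal L_{\hat Y_j}F<0\ \text{ for some }v.\tag{17}$$

*Step 2: Dilation.* Let $\Lambda_\alpha(\xi,\zeta)=(\alpha\xi,\alpha^2\zeta)$ for $\alpha>0$. Note that these exponents differ from the nonholonomic weights. On $\Sigma$,
$$\xi^\top\nabla_\xi F+2\zeta^\top\nabla_\zeta F\ge1-O(\varepsilon^2).$$
Fix $\varepsilon$ so that this is positive and the conclusions of Step 1 hold. Since $F(0)=0$ and $F$ is coercive, every nonzero dilation orbit crosses $\Sigma$ exactly once, and transversally. Setting $\rho(\Lambda_\alpha q)=\alpha$ for $q\in\Sigma$ and $\rho(0)=0$ defines a function that is smooth away from zero.

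Near $\Sigma$, $\rho-1$ equals $F-\frac12$ times a smooth positive function. Thus $\nabla^2\rho$ is positive definite on the tangent spaces of $\Sigma$. For sufficiently large $d>4$, the function $f=\rho^d$ satisfies
$$\nabla^2f=d\big(\nabla^2\rho+(d-1)\nabla\rho\nabla\rho^\top\big)\succ0\quad\text{on }\Sigma.$$
Since $\Lambda_\alpha$ is linear and $f\circ\Lambda_\alpha=\alpha^df$, the Hessian is positive definite at every nonzero point. The same identity and $d>4$ show that $f$ is $C^2$ at zero. Hence $f$ is convex and positive definite.

Near $\Sigma$, $f-1$ is also a smooth positive multiple of $F-\frac12$. Therefore (17) holds on $\Sigma$ with $f$ in place of $F$.

*Step 3: Return to the original system.* For a vector field $X$, put $X^\alpha(q)=\alpha\Lambda_\alpha^{-1}X(\Lambda_\alpha q)$. Then
$$(\mathcal L_Xf)\circ\Lambda_\alpha=\alpha^{d-1}\mathcal L_{X^\alpha}f,\qquad(\mathcal L_X\mathcal L_Zf)\circ\Lambda_\alpha=\alpha^{d-2}\mathcal L_{X^\alpha}\mathcal L_{Z^\alpha}f.$$
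As $\alpha\to0$,
$$Y_a^\alpha=\big(e_a,\ \alpha^{-1}\Gamma(\alpha\xi,\alpha^2\zeta)e_a\big)\to\hat Y_a,$$
and (12) gives $g_i^\alpha\to\hat Y_i$. Both limits hold in $C^1$ on compact sets.

Suppose that (6) failed at points $\Lambda_{\alpha_k}q_k$ with $q_k\in\Sigma$ and $\alpha_k\to0$. A limit point of the $q_k$ would then violate (17) for $f$. Hence (6) holds in a punctured neighborhood of zero. ∎

## 7 Conclusions

The failure of quadratic costs in nonholonomic MPC without terminal conditions can extend to all position-convex costs, already for a car with turned wheels. For generic kinematic systems at regular setpoints, this happens exactly when a curvature matrix is definite. The test is a linear matrix inequality in $\lambda$ that uses only $G$ and its first derivatives at the setpoint. When the inequality is feasible, no position-convex cost in the original coordinates can replace the design in nonlinear privileged coordinates.

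Theorems 1 and 3 include dynamic extensions. Theorem 2 and Corollary 1 are proved only for kinematic systems, and Theorem 2 gives no convergence rate. We have not classified nongeneric systems beyond the cases treated above. Terminal costs, and stage costs that can reward motion, are not covered.

## Appendix: An Auxiliary Function

**Lemma 2.** *Let $\Pi_\lambda$ be smooth in $\lambda\in\mathbb S$ with $\|\Pi_\lambda\|\le1$, and let $D_i$ differentiate in $s\in\mathbb R^m$ along $\Pi_\lambda e_i$. Let $\omega_\lambda(s)$ be a polynomial of degree at most $k$ in $s$, with coefficients smooth in $\lambda$. Suppose that, at every $(\lambda,s)$, some $D_i^j\omega$ with $0\le j\le k$ is nonzero. Then there is a smooth $\psi_\lambda(s)$ satisfying (15) on $\Omega=\mathbb S\times\{\|s\|\le4\}$.*

*Proof.* Write $\omega_{ij}=D_i^j\omega$ and $a_\sigma(t)=\sqrt{t^2+\sigma^2}$ for $\sigma>0$. Then $|a_\sigma'|\le1$, $a_\sigma''>0$, and $a_\sigma''(0)=1/\sigma$. Set
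$$\psi=\tfrac12\|s\|^2-\beta\sum_{i=1}^m\sum_{j=0}^{k-1}a_{\sigma_j}(\omega_{ij}).$$
We can fix $\beta>0$, independently of the $\sigma_j$, so that on $\Omega$ we have $\|\nabla\psi-s\|\le1/2$ and
$$\sum_iD_i^2\psi\le m+1-\sum_{j=0}^{k-1}\Psi_j,\qquad\Psi_j=\beta\sum_ia_{\sigma_j}''(\omega_{ij})\,\omega_{i,j+1}^2\ge0.$$

Let $Z_j\subset\Omega$ be the compact set on which $\omega_{ij'}=0$ for all $i$ and all $j'\le j$. By assumption, $Z_k=\emptyset$. We choose $\sigma_{k-1},\dots,\sigma_0$ in this order so that $\sum_{j'\ge j}\Psi_{j'}>m+1$ on $Z_j$.

Suppose that this has been achieved for $j+1$, which is vacuous at the first step. The subset of $Z_j$ on which $\sum_{j'>j}\Psi_{j'}\le m+1$ is compact and disjoint from $Z_{j+1}$. On this subset, $\sum_i\omega_{i,j+1}^2$ has a positive lower bound and $\Psi_j=\beta\sigma_j^{-1}\sum_i\omega_{i,j+1}^2$. A sufficiently small $\sigma_j$ therefore completes the step.

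For $j=0$, we obtain $\sum_iD_i^2\psi<0$ on $Z_0=\{\omega=0\}$. ∎
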